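# A short proof of the O(1/T) rate for Nesterov FedAvg with decaying momentum

Claude

*Autonomous unpublished manuscript*

We give a short proof of the $O(1/T)$ bound stated in [1] for FedAvg with Nesterov momentum. The setting is that of [1]: smooth, strongly convex objectives, stochastic gradients with bounded second moments, full participation, and momentum no larger than the learning rate. The constant we obtain is at most that of [1], and it is linear rather than quadratic in the number $E$ of local steps.

The argument in [1] tracks the distance to the optimum. It borrows a one-step estimate from Li et al. [2], confines the iterates to a ball by induction, and then sets up a recursion for a momentum cross term. The closest published result, Theorem 3 of Qu et al. [3], uses other parameter schedules and a recursion over three time steps. It also gives linear speedup and covers partial participation, neither of which is claimed here.

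We instead apply the smoothness inequality once per communication round and bound the momentum terms by their norms. This needs no lemma from [1–3] and no variance decomposition. The ingredients are known: the function-value analysis of SGD as in Karimi et al. [4], the comparison with the start of a round as in Karimireddy et al. [5], and the fact that bounded gradients force bounded distances, as in Rakhlin et al. [6].

Let $F=\sum_{k=1}^N p_kF_k$, where $p_k\ge0$ and $\sum_kp_k=1$, and let $\mathcal I_E=\{E,2E,\dots\}$. Starting from $y_0^k=w_0^k=w_0$, device $k$ computes

$$
\begin{aligned}
y_{t+1}^k&=w_t^k-\alpha_tg_{t,k},\\
w_{t+1}^k&=\begin{cases}y_{t+1}^k+\beta_t(y_{t+1}^k-y_t^k)&\text{if }t+1\notin\mathcal I_E,\\ \sum_{j=1}^Np_j\big[y_{t+1}^j+\beta_t(y_{t+1}^j-y_t^j)\big]&\text{if }t+1\in\mathcal I_E.\end{cases}
\end{aligned}
$$

Write $w_t,y_t,g_t$ for the families indexed by $k$, and use a bar for the weighted average. Thus $\overline w_t=\sum_kp_kw_t^k$ is the virtual sequence, which equals the shared model at communication times.

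We use the following assumptions from [2]. Every $F_k$ is $L$-smooth and $\mu$-strongly convex. For $0\le t<T$, the stochastic gradient $g_{t,k}$ has conditional mean $\nabla F_k(w_t^k)$ given the past, and $\mathbb E\|g_{t,k}\|^2\le G^2$. Let $w^*$ minimize $F$, and put $F^*=F(w^*)$, $\kappa=L/\mu$ and $\gamma=\max\{8\kappa,E\}$. The variance bounds $\sigma_k^2$ and the heterogeneity $\Gamma=F^*-\sum_kp_k\min F_k$ of [2] appear in the statement, but only their nonnegativity is used.

**Theorem 1.** *Under these assumptions, let $\alpha_t=\frac{2}{\mu(\gamma+t)}$, and suppose that $0\le\beta_t\le\alpha_t$ and $\alpha_{t+1}^2+\beta_t^2\le\frac12$ for all $t\ge0$. Then, with full participation, for $T\ge1$,*

$$
\mathbb EF(\overline w_T)-F^*\le\frac{2\kappa}{\gamma+T}\Big(\frac{B_*}{\mu}+2L\|w_0-w^*\|^2\Big),\qquad B_*=\Big(\frac13+32(E-1)+\frac6\mu\Big)G^2.
$$

*Moreover,*

$$
B_*\le B:=\sum_{k=1}^Np_k^2\sigma_k^2+9L\Gamma+32(E-1)^2G^2+2+G^2+GK
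$$

*for every $K\ge0$ with $\alpha_0B+2\sqrt K\,G\le\mu K$. In particular, the bound of [1, Theorem 1] holds.*

*Proof.* For a family $u=(u^k)$ of random vectors, define the $L^2$ norm

$$
|u|=\Big(\sum_kp_k\,\mathbb E\|u^k\|^2\Big)^{1/2}.
$$

A single random vector is regarded as a constant family, so $|\overline u|\le|u|$ by Jensen's inequality. For $f=F_k$ and $f=F$ we use the standard inequalities [7, §2.1]

$$
\mu\|x-x'\|\le\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad\|\nabla f(x)\|^2\ge2\mu\,(f(x)-\min f).
$$

Since $\gamma\ge8$, we have $\alpha_t\le\frac1{4\mu}$ and $\alpha_{t+1}\ge\frac89\alpha_t\ge\frac89\beta_t$. Hence $(1+\frac{64}{81})\beta_t^2\le\frac12$, which gives $\beta_t\le b:=\frac8{15}$.

First we bound the velocities $v_t=y_{t+1}-y_t$. Jensen's inequality gives $\mathbb E\|\nabla F_k(w_t^k)\|^2\le G^2$, so for $t,t'<T$ strong convexity yields

$$
D:=\|w_0-w^*\|\le\frac G\mu,\qquad|w_t-w_{t'}|\le\frac{2G}\mu,\qquad|v_t|\le\frac{5G}{2\mu}.\tag{1}
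$$

The last bound follows from $v_0=-\alpha_0g_0$ and $v_t=w_t-w_{t-1}-\alpha_tg_t+\alpha_{t-1}g_{t-1}$ for $t\ge1$.

When $i+1\notin\mathcal I_E$, the updates read

$$
w_{i+1}-w_i=\beta_iv_i-\alpha_ig_i,\qquad v_{i+1}=\beta_iv_i-\alpha_{i+1}g_{i+1}.\tag{2}
$$

Communication preserves averages, so the averaged form of (2) holds for every $i$. The local form, which [1] uses at all times, can fail at a communication step because $y$ is not averaged. We therefore restart the local estimate in each round. For $i<T$ and $s=E\lfloor i/E\rfloor$,

$$
|\overline v_i|\le\frac52\alpha_iG,\qquad|v_i|\le\frac52\Big(\alpha_i+\frac{b^{\,i-s}}\mu\Big)G.\tag{3}
$$

Indeed, the first bound holds at $i=0$, and the second holds at $i=s$ by (1). Both pass from $i$ to $i+1$ by (2), since $\frac52b\alpha_i+\alpha_{i+1}\le\frac52\alpha_{i+1}$.

Insert (3) into the first identity of (2). For the average, this gives

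$$
|\overline w_{i+1}-\overline w_i|\le\lambda\alpha_iG,\qquad\lambda:=1+\frac52\min\Big\{b,\frac1{4\mu}\Big\}\le\frac73.\tag{4}
$$

For the local iterates, summing over the at most $E-1$ steps from $s$ to $i$ gives

$$
|w_i-w_s|\le\alpha_sG\sum_{j=s}^{i-1}\Big(\frac73+\frac{5b^{\,j-s}}{2\mu}\Big)\le\alpha_sG\Big(\frac73(E-1)+\frac{75}{14\mu}\Big).\tag{5}
$$

Next we estimate the progress in one round. Let $\delta_t=\mathbb EF(\overline w_t)-F^*$. Fix $1\le t\le T$, let $s$ be the largest multiple of $E$ strictly below $t$, and put $A=\sum_{i=s}^{t-1}\alpha_i\le E\alpha_s$. All devices hold $\overline w_s$ at time $s$, so $h=\nabla F(\overline w_s)$ satisfies $2\mu\delta_s\le|h|^2\le G^2$. For $s\le i<t$, unbiasedness, Cauchy–Schwarz and smoothness give

$$
\mathbb E\langle h,\overline g_i\rangle=|h|^2+\sum_kp_k\,\mathbb E\langle h,\nabla F_k(w_i^k)-\nabla F_k(w_s^k)\rangle\ge2\mu\delta_s-LG\,|w_i-w_s|.
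$$

By the smoothness of $F$ and (2)–(5),

$$
\begin{aligned}
\delta_t&\le\delta_s+\sum_{i=s}^{t-1}\mathbb E\langle h,\beta_i\overline v_i-\alpha_i\overline g_i\rangle+\frac L2|\overline w_t-\overline w_s|^2\\
&\le(1-2\mu A)\delta_s+A\alpha_sLG^2\Big[\frac73(E-1)+\frac{75}{14\mu}+\frac5{2L}+\frac{E\lambda^2}2\Big].
\end{aligned}
$$

Here $L\ge\mu$ and

$$
E\lambda^2=(E-1)\lambda^2+1+(\lambda+1)(\lambda-1)\le6(E-1)+1+\frac{25}{12\mu}.
$$

The bracket is therefore at most $\frac12+6(E-1)+\frac9\mu$, and

$$
\delta_t\le(1-2\mu A)\delta_s+\tfrac32\mu A\,\kappa B_*\alpha_s.\tag{6}
$$

Now we show by induction that $\delta_t\le\kappa M\alpha_t$, where $M=B_*+2\mu LD^2$. At $t=T$ this is the asserted bound. At $t=0$,

$$
\delta_0\le\tfrac L2D^2=\kappa\alpha_0\cdot\tfrac14\gamma\mu^2D^2.
$$

The last factor equals $2\mu LD^2$ if $\gamma=8\kappa$. If $\gamma=E$, it is at most $EG^2/4\le B_*$ by (1).

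Let $t\ge1$, with $s$ and $A$ as above. If $2\mu A\le1$, then (6), the hypothesis at time $s$, and $A\ge(t-s)\alpha_t$ give

$$
\delta_t\le\kappa M\alpha_s\Big(1-\frac{\mu A}2\Big)\le\kappa M\alpha_s\Big(1-\frac{t-s}{\gamma+t}\Big)=\kappa M\alpha_t.
$$

If $2\mu A>1$, then $4E>\gamma+s\ge8$, so $E\ge3$ and $\gamma+t<5E\le8(E-1)$. By (1) and (4),

$$
|\overline w_t-w^*|\le|\overline w_t-\overline w_{t-1}|+|\overline w_{t-1}-w_0|+D\le4G/\mu.
$$

Hence $\delta_t\le8LG^2/\mu^2=4(\gamma+t)G^2\kappa\alpha_t\le\kappa B_*\alpha_t$, which completes the induction.

Finally we compare the constants. The condition on $K$ forces $K>0$ and $2G/\mu\le\sqrt K$. Two applications of the AM–GM inequality give

$$
\frac{6G^2}\mu\le3G\sqrt K\le GK+\frac94G\le GK+2+\frac23G^2.
$$

Since $E-1\le(E-1)^2$, we conclude that $B_*\le B$. □

**Remark (initialization).** The statement in [1] does not specify $y_0$, and we have used the usual choice $y_0=w_0$. The proof in [1] starts from a bound $|v_0|\le G$. The estimate with constant $B$ also holds for any $y_0$ satisfying that bound.

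In that case $|\overline v_1|\le(\alpha_0+\alpha_1)G\le\frac52\alpha_1G$, so all rounds after the first are treated as above, with $M=B+2\mu LD^2$. It remains to check $1\le t\le E$, using $|\overline w_1-w_0|\le2\alpha_0G$.

If $E=1$, then $G|h|\le\frac34|h|^2+\frac13G^2$ and $L\alpha_0=\frac14$ give

$$
\delta_1\le\delta_0-\alpha_0|h|^2+\alpha_0G|h|+2L\alpha_0^2G^2\le\big(1-\tfrac1\gamma\big)\delta_0+\tfrac56\alpha_0G^2\le\kappa\alpha_1(2\mu LD^2+G^2).
$$

If $E\ge2$, then $r:=|\overline w_t-w_0|\le\frac73E\alpha_0G\le\frac{14G}{3\mu}$. Also $\delta_0\le\frac{G^2}{2\mu}\le\kappa E\alpha_0G^2$ and $E\alpha_0\le E(1+E/\gamma)\alpha_t\le3(E-1)\alpha_t$. Thus

$$
\delta_t\le\delta_0+Gr+\tfrac L2r^2\le9\kappa E\alpha_0G^2\le27(E-1)G^2\kappa\alpha_t.
$$

In both cases $\delta_t\le\kappa M\alpha_t$, as required.
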